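# On Bayesian Clustering Estimates with Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures of Gaussians are a standard tool for clustering when the number of clusters is unknown. Their posterior overestimates this number. In practice one reports a single partition, usually the minimizer of the posterior expected variation of information, and simulations suggest that this removes the excess. We prove that it does not in the conjugate model with unknown variances and fixed concentration. The result holds for univariate data, and in every dimension with diagonal covariances. For every true mixture, even a single Gaussian, and every $m$, the probability that the estimate has at least $m$ singleton clusters does not tend to zero. Reweighting the loss or using Binder's loss does not help. We also prove that the posterior recovers the true components at a polynomial rate, although the mixing measure is not identifiable, and we bound the number of estimated clusters by a power of $\log n$.

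**Keywords:** Dirichlet process mixtures, variation of information, number of clusters, consistency, extreme values.

## 1 Introduction

Choosing the number of clusters is one of the basic difficulties of clustering. Dirichlet process mixtures (Ferguson, 1973; Escobar and West, 1995) are popular because they let the data make this choice. However, on data from a finite mixture, their posterior on the number of clusters is inconsistent (Miller and Harrison, 2013, 2014). A common answer is that users do not report this posterior. They report one partition, chosen to minimize a posterior expected loss, and this partition might have the right number of clusters even though a typical posterior draw does not.

We study this question for the model
$$G\sim \mathrm{DP}(\alpha H),\qquad \theta_i=(\mu_i,\Sigma_i)\mid G\overset{\text{iid}}{\sim}G,\qquad X_i\mid\theta_i\sim N(\mu_i,\Sigma_i), \tag{1}$$
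with $X_i\in\mathbb R^d$, a fixed $\alpha>0$ and a conjugate base measure $H$. In the *diagonal model*, $\Sigma$ is diagonal and $H$ is a product of normal-inverse-gamma laws. In the *full model*, $H$ is normal-inverse-Wishart. The hyperparameters are arbitrary, and the two models coincide for $d=1$.

Ties among the $\theta_i$ define a random partition $\mathcal Z$ of the samples. The reported partition is
$$\hat{\mathcal C}\in\arg\min_{\mathcal C}\ \mathbb E\big[\mathrm{Loss}(\mathcal C,\mathcal Z)\mid X_1,\dots,X_n\big]. \tag{2}$$
We consider two families of losses, indexed by $\lambda\in(0,1)$. The first is
$$\mathrm{VI}_\lambda=\lambda\,\mathrm{Ent}(\mathcal Z\mid\mathcal C)+(1-\lambda)\,\mathrm{Ent}(\mathcal C\mid\mathcal Z),$$
where the entropies refer to the labels of a uniformly chosen sample. Up to scale, $\lambda=1/2$ gives the variation of information (Meilă, 2007), proposed for (2) by Wade and Ghahramani (2018). Other weights were introduced by Dahl et al. (2022). The second family is Binder's loss (Binder, 1978), which charges $\lambda$ for each pair wrongly joined and $1-\lambda$ for each pair wrongly separated.

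The support for (2) as an estimator of the number of clusters has been empirical. In the simulations of Wade and Ghahramani (2018), the variation of information recovers this number while Binder's loss overestimates it, and applied work chooses it for this reason (Alamichel et al., 2026). Chaumeny et al. (2022) point out that the accuracy of such summaries is unknown, and they study it numerically with diagonal and full covariances.

Existing theory addresses other estimators. The closest work is that of Rajkowski (2019), who analyzes the posterior mode when the within-cluster covariance is known. For certain kernels, consistency can be restored by a prior on $\alpha$ (Ascolani et al., 2023) or by merging and truncating the atoms of $G$ (Guha et al., 2021). The latter approach needs posterior contraction of $G$, a topic studied by Nguyen (2013) and Ascolani (2026). Unknown variances are an obstacle here. A Gaussian is itself a mixture of narrower Gaussians, so the density does not determine $G$. Ho and Nguyen (2016) obtain rates in this setting when the number of components is bounded in advance.

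In this paper, we answer the consistency question for the diagonal model. The estimate (2) is *inconsistent for every true mixture, every $\alpha$ and every weight $\lambda$*. For each $m$, it contains $m$ *singleton clusters* with a probability that stays bounded away from zero along most sample sizes. Overlap of the true components plays no role. The posterior keeps room for very light and very wide components that are invisible except at the edge of the data, as in sparse mixture detection (Cai et al., 2011). These components capture the most extreme samples.

The proof rests on a result of independent interest: in both models, the posterior of $G$ *contracts to the truth at a polynomial rate*. We know of no earlier contraction result for $G$ in model (1).

Section 2 proves contraction. Section 3 proves the main result on singleton clusters. Section 4 gives consequences for the number of clusters, and Section 5 summarizes the results and their limits.

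## 2 The Posterior Learns the True Components

**Notations.** Let $f_\theta$ be the Gaussian density, $f_G=\int f_\theta\,dG$, and let $P_\theta,P_G$ be the corresponding laws. The data are independent with density $f_0=f_{G_0}$, where $G_0=\sum_{k=1}^K\pi_k\delta_{\theta_k^*}$ has positive weights and distinct atoms in the parameter space of the model. We write $P_0,E_0$ for their law and expectation, and $\Pi$ for the prior. The marginal and predictive densities are
$$M(X_{1:n})=\int\prod_{i=1}^n f_G(X_i)\,d\Pi(G),\qquad \bar f(x\mid X_{1:n})=\frac{M(X_{1:n},x)}{M(X_{1:n})}.$$
With $B(\theta,\varepsilon)$ a Euclidean ball of parameters, put
$$\mathcal N_\varepsilon=\{G:\ G(B(\theta_k^*,\varepsilon))\ge(1-\varepsilon)\pi_k\ \text{ for all }k\}.$$
Positive constants $c,C$ may change from line to line and never depend on $n$.

We use two standard descriptions of the prior. The first is stick-breaking (Sethuraman, 1994): the atoms are independent draws from $H$, independent of the weights, and each weight is an independent $\mathrm{Beta}(1,\alpha)$ fraction of the remaining mass.

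The second gives the joint law of $G$ and $q$ draws from it (Ferguson, 1973; Blackwell and MacQueen, 1973). The draws $\theta_1,\dots,\theta_q$ follow the Pólya urn: they form a random partition, with one independent draw from $H$ per block. They are all distinct with probability $\alpha^q\Gamma(\alpha)/\Gamma(\alpha+q)$. Moreover,
$$G=\sum_{j=1}^qW_j\delta_{\theta_j}+W_0G',\qquad W_0=1-\sum_{j=1}^qW_j, \tag{3}$$
where $(\theta_j)$, $(W_j)$ and $G'\sim\Pi$ are independent, and $(W_1,\dots,W_q)$ has density $W_0^{\alpha-1}\Gamma(\alpha+q)/\Gamma(\alpha)$.

**Lemma 1 (Prior mass).** *There is $C_0$ such that, for all small $\varepsilon$, we have $\Pi(\mathcal N_\varepsilon)\ge\varepsilon^{C_0}$ and*
$$f_G(x)\ge f_0(x)\,e^{-C_0\varepsilon(1+\|x\|^2)}\qquad\text{for all }G\in\mathcal N_\varepsilon,\ x\in\mathbb R^d. \tag{4}$$
*Consequently, for large $n$,*
$$M(X_{1:n})\ge n^{-C_0}\exp\Big(-\frac{C_0}{n}\sum_i(1+\|X_i\|^2)\Big)\prod_if_0(X_i). \tag{5}$$

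*Proof.* For each $k\le K$, require the $k$th stick-breaking atom to lie in $B(\theta_k^*,\varepsilon)$ and its weight to lie in $[(1-\varepsilon)\pi_k,(1-\varepsilon/2)\pi_k]$. On this set the weights have joint density at least $\alpha^K(\varepsilon/2)^\alpha$, and $H$ has a positive continuous density. This gives the first claim. Near each $\theta_k^*$, the gradient of $\log f_\theta(x)$ in $\theta$ is $O(1+\|x\|^2)$, which gives (4). Taking $\varepsilon=1/n$ gives (5). ∎

**Theorem 2 (Contraction).** *In both models there are $\gamma\in(0,1)$ and an integer $Q$ such that, for large $n$, the following event has expected posterior probability at least $1-n^{-2}$:*

1. *$G\in\mathcal N_{n^{-\gamma}}$.*
2. *The $Q$ largest atoms of $G$ have total mass at least $1-n^{-1/11}$.*

*Proof.* The idea is that matching many moments with many substantial atoms is too unlikely under the prior. The posterior therefore has only boundedly many such atoms, and this restores identifiability.

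Let $\ell=\log n$. Call an atom *heavy* if its weight is at least $n^{-1/10}$. Call a set *negligible* if its expected posterior probability is at most $n^{-3}$ for large $n$. Fix integers $q,s$ with $(q-3)/10\ge C_0+6$ and $s/(10q^2)\ge C_0+6$, and let $Q=\max(sq,K)$. An integer $r\ge q$, not depending on $n$, is chosen in Part 3.

**Part 1.** We first control moments, by the testing argument of Ghosal et al. (2000). We have $\sum_i\|X_i\|^2\le Cn$ except with probability $e^{-cn}$. By (5) and Fubini's theorem, for any set $\mathcal A$ and any rejection region $\mathcal R$,
$$E_0\Pi(\mathcal A\mid X_{1:n})\le e^{-cn}+P_0(\mathcal R)+n^{C_0+1}\int_{\mathcal A}P_G(\mathcal R^c)\,d\Pi. \tag{6}$$
In particular, sets of prior mass at most $n^{-C_0-5}$ are negligible.

Let $\mathcal T$ be the set of $G$ satisfying
$$P_G(\|x\|>\ell)\le n^{-1/2},\qquad \Big|\int_{\|x\|\le\ell}x^\beta(f_G-f_0)\Big|\le n^{-1/3}\quad\text{for all multi-indices }|\beta|\le r .$$
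Reject if some $\|X_i\|>\ell$, or if one of these truncated empirical moments differs from its $P_0$-mean by more than $n^{-1/3}/2$. By Gaussian tails and Hoeffding's inequality, both error probabilities are smaller than any power of $n$, uniformly over $G\notin\mathcal T$. Hence $\mathcal T^c$ is negligible.

A heavy atom of $G\in\mathcal T$ has $P_\theta(\|x\|>\ell)\le n^{-2/5}<1/2$, which forces $\|\mu\|\le\ell$ and $\Sigma\preceq4\ell^2I_d$. By the Cauchy–Schwarz inequality, for $k\le r$,
$$\sum_{\text{heavy }(w,\theta)}w\int_{\|x\|>\ell}\|x\|^kf_\theta\le C\ell^rn^{-1/4}. \tag{7}$$
So truncation can be removed from any set of heavy atoms at this cost.

**Part 2.** We bound the number of heavy atoms. Let $\psi_k(\theta)$ be the $k$th moment of the first coordinate under $P_\theta$. It is a monic polynomial of degree $k$ in the first coordinate of $\mu$. Put
$$D_j=\det[\psi_{k-1}(\theta_i)]_{k,i\le j},\qquad D_1=1 .$$
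Expanding along the last column shows that $D_j/D_{j-1}$ is a monic polynomial of degree $j-1$ in the first coordinate of $\mu_j$. It is smaller than $n^{-1/(10q)}$ in absolute value on a set of length at most $2qn^{-1/(10q^2)}$. Under $H$, given $\Sigma$, that coordinate has density at most $C\Sigma_{11}^{-1/2}$, and this bound has finite mean. So for independent draws from $H$,
$$\Pr(|D_q|<n^{-1/10})\le Cn^{-1/(10q^2)}.$$

Call a $q$-tuple of atoms *spread* if $|D_q|\ge n^{-1/10}$. If there are at least $sq$ heavy atoms, we can use the weights alone to select $s$ disjoint heavy $q$-tuples. The prior probability that none of them is spread is at most $Cn^{-s/(10q^2)}$.

Next we bound the prior expected number of spread heavy $q$-tuples on the event $G\in\mathcal T$. A given tuple of distinct atoms is selected by $q$ draws from $G$ with probability $\prod_jW_j$. By (3), the expected number is therefore
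$$\int \mathbf 1\{\text{spread, heavy, }G\in\mathcal T\}\,\frac{\alpha^qW_0^{\alpha-1}}{W_1\cdots W_q}\,dW\,dH^{q}\,d\Pi(G').$$
Fix the atoms and $G'$, and change variables to $y_k=\sum_jW_j\psi_k(\theta_j)$ for $0\le k<q$. The Jacobian is $|D_q|$, and $y_0=1-W_0$. Given $y_0$, the definition of $\mathcal T$ and (7) confine each other $y_k$ to an interval of length $2n^{-1/5}$. The integral is thus at most
$$\alpha^qn^{q/10}\,n^{1/10}\,(2n^{-1/5})^{q-1}\int_0^1(1-y_0)^{\alpha-1}dy_0\le Cn^{-(q-3)/10}.$$
By the choice of $q$ and $s$, the set of $G\in\mathcal T$ with more than $Q$ heavy atoms is negligible.

The mass remaining after $\lceil\ell^2\rceil$ stick breaks has prior mean $(\alpha/(1+\alpha))^{\lceil\ell^2\rceil}$. So outside a negligible set, the atoms that are not heavy have total mass at most $\lceil\ell^2\rceil n^{-1/10}+1/n$. This proves the second claim. It also shows that the normalized heavy part $G_h$ of $G$ gives a mixture whose moments of order at most $r$ are within $n^{-1/11}$ of those of $f_0$.

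**Part 3.** We pass from moments to parameters by the algebraic method of Belkin and Sinha (2010). Consider pairs of $Q$-component mixtures with $\|\mu\|\le1$ and $0\preceq\Sigma\preceq4I_d$. Their parameters form a compact semialgebraic set, and their moment differences are polynomials in these parameters. By Hilbert's basis theorem, there is $r\ge q$ such that equality of the moments up to order $r$ implies equality of all moments, and hence of the moment generating functions.

The functions $z\mapsto\exp(\langle\mu,z\rangle+z^\top\Sigma z/2)$ are linearly independent for distinct parameters, since they grow at different rates along a generic ray. So equality of the moments up to order $r$ implies that the Wasserstein distance $\mathcal W_1$ between the mixing measures is zero.

The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states the following. If $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^\tau\le C|F_1|$ for some integer $\tau\ge1$. Take $F_1$ to be the largest moment difference up to order $r$, and $F_2=\mathcal W_1$, which is semialgebraic as the value of a linear program. Applying the inequality after the rescaling $(\mu,\Sigma)\mapsto(\mu/\ell,\Sigma/\ell^2)$ gives
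$$\mathcal W_1(G_h,G_0)\le C\ell^2n^{-1/(11\tau)}.$$
By Markov's inequality, $G_h(B(\theta_k^*,\varepsilon))\ge\pi_k-\mathcal W_1(G_h,G_0)/\varepsilon$. For $\varepsilon=n^{-1/(30\tau)}$, both this error and the mass of the other atoms are $o(\varepsilon)$. Hence $G\in\mathcal N_\varepsilon$ outside three negligible sets. ∎

Thus the failure proved next does not come from a failure to learn the true components.

## 3 Singleton Clusters

In this section, we prove the main result, Theorem 6, for the diagonal model. We first give a condition that forces a sample to be a singleton. We then show that extreme samples satisfy it.

**Notation.** For a sample $j$ and a set $D$ of other samples, let $N_j(D)$ be the number of members of $D$ in the block of $\mathcal Z$ containing $j$. Call $j$ *$\eta$-isolated* if
$$\mathbb E\big[\log(1+N_j(D))\mid\text{data}\big]\le\eta\log(1+|D|)\qquad\text{for every }D. \tag{8}$$

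### 3.1 Optimality Condition

**Observation.** An optimal partition cannot be improved by detaching one sample. This gives a necessary condition for membership in a cluster that depends on the size of the cluster. Nguyen and Mamitsuka (2021) use the same kind of one-sample perturbation for convex clustering.

**Lemma 3 (Isolated samples are singletons).** *If $\eta<\lambda/2$, every $\eta$-isolated sample is a singleton in every solution of (2), for both $\mathrm{VI}_\lambda$ and Binder's loss.*

*Proof.* Suppose that $j$ lies in a cluster $D\cup\{j\}$ with $D\neq\emptyset$, and detach it. Up to a term that does not depend on $\mathcal C$,
$$n\,\mathrm{VI}_\lambda=\lambda\sum_{A\in\mathcal C}|A|\log|A|-\sum_{A\in\mathcal C,\,A'\in\mathcal Z}|A\cap A'|\log|A\cap A'|.$$
So this quantity changes by $\Delta(N_j(D))-\lambda\Delta(|D|)$, where $\Delta(k)=(k+1)\log(k+1)-k\log k$. For integers $k\ge0$ we have $\log(1+k)\le\Delta(k)\le2\log(1+k)$. The expected change is therefore at most $(2\eta-\lambda)\log(1+|D|)<0$.

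For Binder's loss, let $p_{ij}$ be the posterior probability that $i$ and $j$ share a block. Taking $D=\{i\}$ in (8) gives $p_{ij}\le\eta$. The expected change is $\sum_{i\in D}(p_{ij}-\lambda)<0$. ∎

### 3.2 Predictive Risk and Gaussian Tails

Extreme samples lie in regions of probability about $1/n$, so we need to control the predictive density at this scale with no logarithmic loss. The chain rule for relative entropy (see Clarke and Barron, 1990) provides this for most $n$.

Let $R_l=E_0\,\mathrm{KL}(f_0\,\|\,\bar f(\cdot\mid X_{1:l}))$. Given $m$ and $B$, call $n$ *regular* if $R_l\le B/n$ for $n-1\le l\le n+m$.

**Lemma 4 (Most sample sizes are regular).** *We have*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N,\ n\text{ not regular}}\frac1n\le\frac{(m+2)C_0}{B}.$$
*Moreover, for $\bar f=\bar f(\cdot\mid X_{1:l})$ and any set $A\subset\mathbb R^d$,*
$$E_0\int_A\bar f\le2R_l+2P_0(A),\qquad E_0\int f_0\,(1-f_0/\bar f)_+^2\le2R_l. \tag{9}$$

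*Proof.* By (5),
$$\sum_{l<N}R_l=E_0\log\frac{\prod_{i\le N}f_0(X_i)}{M(X_{1:N})}\le C_0\log N+C .$$
If $n$ is not regular, then $1/n\le B^{-1}\sum_{l=n-1}^{n+m}R_l$. Summing over $n$ gives the first claim. For (9), write $R_l=E_0\int f_0\,\chi(\bar f/f_0)$ with $\chi(z)=z-1-\log z\ge0$. Then use $z\le2\chi(z)+2$ and $(1-1/z)_+^2\le2\chi(z)$. ∎

**Notation.** Write $x=(x^1,y)\in\mathbb R\times\mathbb R^{d-1}$. From now on $\theta=(\mu,v,\theta')$, where $\mu,v$ are the mean and variance of the first coordinate and $\theta'$ describes the other coordinates. Under $H$, the variable $1/v$ is gamma distributed with some shape $a>0$, and $\theta'$ is independent of $(\mu,v)$. Let $h(y)$ be the minimum of the $K$ true component densities of $y$. For $d=1$, all factors involving $y$ equal one.

An affine change of the first coordinate preserves the form of the model. We may therefore assume that the largest true variance of this coordinate is $1$, and that the largest and smallest means among components with this variance are $\pm\mu_*$. With $\varphi$ the standard normal density, this gives
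$$f_0(x)\ge c\,\varphi(|x^1|-\mu_*)\,h(y).$$
Define $b>\mu_*$ by $n\varphi(b-\mu_*)=b$, so that $b^2\sim2\log n$. For $t\ge0$ put
$$I=\{|x^1|\le b,\ \|y\|\le\log n\},\qquad O(t)=\Big(b+\frac tb,\ b+\frac{t+1}b\Big]\times[-1,1]^{d-1}.$$
For fixed $t$ and large $n$,
$$P_0(I^c)\le\frac Cn,\qquad f_0\ge\frac{cb}ne^{-t}\ \text{ on }O(t),\qquad f_0(x)\ge\frac{cb}n\,e^{b(b-|x^1|)/4}\,h(y)\ \text{ on }I. \tag{10}$$
The last bound follows from $\varphi(|x^1|-\mu_*)/\varphi(b-\mu_*)=\exp\big((b-|x^1|)(b+|x^1|-2\mu_*)/2\big)$. Finally, let
$$p(\theta)=P_\theta(|x^1|>b),\qquad \zeta_t(\theta)=\sup_{x\in O(t)}\frac{f_\theta(x)}{b\,p(\theta)},\qquad A_\rho(\theta')=\int f_{\theta'}^{1+\rho}h^{-\rho}.$$

**Lemma 5 (Tail estimates).**

1. *For all $t$ and $\theta$, $\zeta_t(\theta)\le\big((1+|\mu|)/v+v^{-1/2}\big)\|f_{\theta'}\|_\infty$. This bound has finite moments of all orders under $H$.*
2. *As $n\to\infty$,*
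$$\frac{f_\theta(b+t/b,\,y)}{b\,p(\theta)}\le(1+o(1))\,v^{-1}e^{-t/v}f_{\theta'}(y),$$
*with asymptotic equality if $\mu>0$.*
3. *Let $u>0$, $g=uf_\theta/(np(\theta))$, $\rho\in(0,1]$ and $v\ge16/\rho$. For large $n$,*
$$n\int_Ig\,(g/f_0)^\rho\le C\rho^{-1}(u/v)^{1+\rho}A_\rho(\theta'),$$
*where $C$ depends only on $f_0$.*

*The asymptotic statements are uniform on compact sets of the allowed $(t,\theta)$.*

*Proof.* For $z=(b-\mu)/\sqrt v$, the Mills ratio gives $\sup_{z'\ge z}\varphi(z')\le(1+z_+)\int_z^\infty\varphi$. This proves the first bound. Its moments are finite because the precisions are gamma distributed and $\mu$, given $v$, is Gaussian with variance proportional to $v$.

Let $\varphi_v$ be the density of $N(0,v)$. The second claim follows from
$$P_\theta(x^1>b)\sim\frac vb\,\varphi_v(b-\mu),\qquad \frac{\varphi_v(b+t/b-\mu)}{\varphi_v(b-\mu)}\to e^{-t/v},$$
and from the fact that the left tail is negligible when $\mu>0$.

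For the third claim, put $\sigma=b(b-|x^1|)$. On $I$ we have $\varphi_v(x^1-\mu)\le\varphi_v(b-|\mu|)e^{\sigma/v}$, while $p(\theta)\ge\frac v{2b}\varphi_v(b-|\mu|)$ for large $n$. With (10), this gives
$$g\le\frac{2u}v\,\frac bn\,e^{\sigma/v}f_{\theta'}(y),\qquad \frac g{f_0}\le\frac{Cu}v\,e^{\sigma/v-\sigma/4}\,\frac{f_{\theta'}(y)}{h(y)}.$$
Integrate, using $|dx^1|=d\sigma/b$ and $(1+\rho)/v-\rho/4\le-\rho/8$. ∎

### 3.3 Isolated Samples

**Theorem 6 (Singleton clusters).** *Consider the diagonal model in any dimension, with any $\alpha$, any hyperparameters and any finite true mixture. For all $m\ge1$, $\eta>0$ and $\varepsilon>0$, there are $c_*>0$ and a set $\mathcal S\subset\mathbb N$ such that:*

1. *$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\in\mathcal S,\,n\le N}\frac1n\ge1-\varepsilon$.*
2. *For every $n\in\mathcal S$, with $P_0$-probability at least $c_*$, at least $m$ of the $n$ samples are $\eta$-isolated.*

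*On this event, every solution of (2), for either loss and any $\lambda>2\eta$, has at least $m$ singleton clusters.*

The mechanism is a comparison of two decay rates. A sample in $O(t)$ occurs with a probability that depends on $t$ but not on $n$. The posterior weight of explaining it by a narrow component decays exponentially in $t$. The weight of explaining it by a light component of variance about $t$ decays only like $t^{-a-1}$.

*Proof.* We may assume $\eta\le1$. We find $m$ samples that are $5\eta$-isolated, which suffices because $\eta$ is arbitrary. Take $B=(m+2)C_0/\varepsilon$, and let $\mathcal S$ consist of the numbers $n+m$ with $n$ regular and large. Lemma 4 gives the first claim.

After halving $\gamma$, Theorem 2 and (4) give, for $\mathcal N=\mathcal N_{n^{-\gamma}}$ and $\delta=n^{-\gamma/2}$,
$$E_0\Pi(\mathcal N^c\mid X_{1:l})\le\frac1n\ \ (n-1\le l\le n+m),\qquad f_G\ge(1-\delta)f_0\ \text{ on }I\text{ for }G\in\mathcal N. \tag{11}$$
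Let $T\ge16/\gamma$ be a constant, chosen at the end, and set
$$t_1=T,\qquad t_{j+1}=t_j^{a+2},\qquad\Lambda=\prod_{j=1}^mt_j^{-a-1}.$$
Below, constants may depend on $m,B,\eta$, but not on $T$. The threshold for "large $n$" may depend on $T$.

**Part 1. Planting the extreme samples.** Under a new law $\mathbb P$, let $X=(X_1,\dots,X_n)$ be independent draws from $P_0(\cdot\mid I)$. Let $x_j$ be uniform on $O(t_j)$ for $j\le m$, all independent. For $k\le m$ and any nonnegative symmetric function $F$,
$$\mathbb E_{\mathbb P}F(X,x_1,\dots,x_k)\le Ce^{t_1+\dots+t_k}E_0F(X_{1:n+k}). \tag{12}$$
To see this, sum over the $\binom{n+k}k$ disjoint choices of the samples outside $I$. Then use $P_0(I)^n\ge c$, the second bound in (10), and the volume $2^{d-1}/b$ of $O(t)$.

Let $x_j'$ be $x_j$ with $t_j/b$ subtracted from its first coordinate. It is uniform on $O(0)$, so (12) holds for any subset of the $x_j'$ without the exponential factor.

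Let $\theta_j$ denote the latent parameter of $x_j$. For an event $E$ concerning $G,\theta_1,\dots,\theta_m$, define
$$\nu(E)=\frac{\mathbb E_{\rm prior}\big[\mathbf 1_E\prod_jf_{\theta_j}(x_j)\prod_if_G(X_i)\big]}{M(X)\,(b/n)^m}.$$
The posterior probability of $E$, given all $n+m$ samples, is $\nu(E)/\nu(\text{all})$.

We evaluate $\nu$ by applying (3) to the draws $\theta_j$ with $j$ in a subset $J\subset[m]$. We write
$$g_j=W_jf_{\theta_j},\qquad g=\sum_{j\in J}g_j,\qquad u_j=nW_jp(\theta_j).$$
Then $f_G=W_0f_{G'}+g$, and
$$f_{\theta_j}(x_j)\,dW_j=\frac bn\cdot\frac{f_{\theta_j}(x_j)}{b\,p(\theta_j)}\,du_j. \tag{13}$$
On $\{W_0\ge1/2\}$, the density of the weights lies between two positive constants.

**Part 2. A lower bound on the total weight.** We show that, for large regular $n$,
$$\mathbb P\big(\nu(\text{all})\ge c_1\Lambda\big)\ge0.9, \tag{14}$$
where $c_1>0$ does not depend on $T$.

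Let $v_0$ be the smallest true variance in the coordinates of $y$. Let $\mathcal K$ be the set of $\theta'$ with all means in $[-1,1]$ and all variances in $[v_0/2,v_0]$. Then $A_1$ is bounded on $\mathcal K$. Take $J=[m]$, and restrict to distinct $\theta_j$ with
$$u_j\in[0,1],\qquad\theta_j\in\Theta_j=\{t_j\le v\le2t_j,\ \sqrt v\le\mu\le2\sqrt v,\ \theta'\in\mathcal K\}.$$
We have $H(\Theta_j)\ge ct_j^{-a}$. On these compact sets, Lemma 5 gives
$$\frac{f_{\theta_j}(x_j)}{b\,p(\theta_j)}\ge\frac c{t_j},\qquad n\int_I\frac{g^2}{f_0}\le C .$$
Also $p(\theta_j)\ge n^{-2/T}$. So $W=\sum_jW_j$ satisfies $nW\le mn^{\gamma/8}$, and $n\int_{I^c}g\le m+o(1)$. By (13),
$$\nu(\text{all})\ge c\Lambda\,\Big\langle\mathbf 1_{\mathcal N}(G')\prod_i\Big(W_0+\frac{g(X_i)}{f_{G'}(X_i)}\Big)\Big\rangle. \tag{15}$$
Here $\langle\cdot\rangle$ averages over $\theta_j\sim H(\cdot\mid\Theta_j)$, uniform $u_j$, and $G'\sim\Pi(\cdot\mid X)$.

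For $z\ge0$ we have $\log(W_0+z)\ge-W-W^2+z-z^2/2$. By (11), for $G'\in\mathcal N$ the product in (15) is therefore at least $e^{-Z}$, where
$$Z=1+\Big|\sum_i\frac g{f_0}(X_i)-nW\Big|+2\sum_i\frac{g^2}{f_0^2}(X_i)+\sum_i\Big(\frac g{(1-\delta)f_0}-\frac g{f_{G'}}\Big)(X_i).$$
Every term is nonnegative when $G'\in\mathcal N$.

We claim that $\mathbb E_{\mathbb P}\langle\mathbf 1_{\mathcal N}Z\rangle\le C$. Since $P_0(I)^n\ge c$, it suffices to prove this under $P_0$ with $g$ replaced by $g\mathbf 1_I$. The second term has mean at most $(n\int_Ig^2/f_0)^{1/2}+n\int_{I^c}g\le C$. The third has mean $2n\int_Ig^2/f_0\le C$.

For the last term we use the leave-one-out identity (see Gelfand and Dey, 1994), which follows from Bayes' rule:
$$\int\frac{\mathbf 1_{\mathcal N}(G')}{f_{G'}(X_n)}\,d\Pi(G'\mid X)=\frac{\Pi(\mathcal N\mid X_{1:n-1})}{\bar f(X_n)},\qquad\bar f=\bar f(\cdot\mid X_{1:n-1}).$$
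By exchangeability, the mean of the last term is at most
$$\begin{aligned}
&n\,E_0\int_Ig\Big(\frac1{1-\delta}-\Pi(\mathcal N\mid X_{1:n-1})\frac{f_0}{\bar f}\Big)\\
&\qquad\le nW\Big(2\delta+\frac1n\Big)+n\,E_0\int_Ig\Big(1-\frac{f_0}{\bar f}\Big)_+\\
&\qquad\le o(1)+\Big(n\int_I\frac{g^2}{f_0}\Big)^{1/2}(2nR_{n-1})^{1/2}\le C.
\end{aligned}$$
We used (11), then the Cauchy–Schwarz inequality with (9), and then regularity. This proves the claim.

By Markov's inequality, with $\mathbb P$-probability at least $0.9$ we have $\langle\mathbf 1_{\mathcal N}Z\rangle\le C'$ and $\langle\mathbf 1_{\mathcal N}\rangle\ge1/2$. Then $\langle\mathbf 1_{\mathcal N}e^{-Z}\rangle\ge e^{-4C'}/4$, and (14) follows.

**Part 3. Narrow components have little weight.** Call $\theta$ *wide* if $p(\theta)\ge4\delta$, and *narrow* otherwise. For narrow $\theta$, both $(b-\mu)/\sqrt v$ and $(b+\mu)/\sqrt v$ exceed $z_*=\sqrt{(\gamma/2)\log n}$. Hence $b/\sqrt v\ge z_*$, and
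$$\frac{b-\mu}v\ge\frac{z_*^2}b\ge\frac{\gamma b}5.$$
The left side is a lower bound for the rate at which $\log f_\theta$ decreases in $x^1$ on $[b,\infty)$. Therefore
$$f_\theta(x_j)\le e^{-\gamma t_j/5}f_\theta(x_j')\qquad\text{for all narrow }\theta. \tag{16}$$

Let $E_J$ be the event that $G\in\mathcal N$ and that $\theta_j$ is wide exactly for $j\in J$. Apply (3) to this $J$. Parameters in the balls defining $\mathcal N$ have $p(\theta)\le n^{-1+o(1)}$, so they are narrow. Thus $E_J$ implies $W_0\ge1/2$ and $G'\in\mathcal N$. By (11),
$$\prod_if_G(X_i)\le L\prod_if_{G'}(X_i),\qquad L=\prod_i\Big(W_0+\frac{g(X_i)}{(1-\delta)f_0(X_i)}\Big).$$
For $j\notin J$, integrating $f_{\theta_j}(x_j)$ over the narrow atoms of $G$ gives at most $e^{-\gamma t_j/5}f_{G'}(x_j')$, by (16). Now integrate out $G'$ and use (13). For any event $F$ determined by $X$ and $(\theta_j,W_j)_{j\in J}$, we get
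$$\nu(E_J\cap F)\le C\,e^{-\gamma\sum_{j\notin J}t_j/5}\;Y_J\,U_J(F), \tag{17}$$
where
$$Y_J=\frac{M(X,(x_j')_{j\notin J})}{M(X)(b/n)^{m-|J|}},\qquad U_J(F)=\iint\mathbf 1_F\,L\prod_{j\in J}\zeta_{t_j}(\theta_j)\,du\,d\Pi(\theta_J).$$
The integral runs over wide $\theta_j$ and $W_0\ge1/2$, and $d\Pi(\theta_J)$ is the Pólya urn law.

The quantity $Y_J$ is a product of factors $(n/b)\,\bar f(x_j'\mid X,\text{ earlier }x')$. Average such a factor over $x_j'$, and apply (12) and (9). Its mean is at most $Cn\big(R_l+P_0(O(0))\big)\le C$, for some $l$ between $n$ and $n+m$.

Under $\mathbb P$, the factors of $L$ are independent. Since the $\theta_j$ are wide, each factor has mean at most
$$W_0+(1+2\delta)\sum_{j\in J}W_j(1-p(\theta_j))\le1-\frac1{2n}\sum_{j\in J}u_j. \tag{18}$$
So $\mathbb E_{\mathbb P}L\le e^{-\sum u_j/2}$, and $\mathbb E_{\mathbb P}U_J(\text{all})\le C$ by the first part of Lemma 5. Applying Markov's inequality to these finitely many variables gives
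$$\mathbb P\Big(\sum_{J\ne[m]}\nu(E_J)\le Ce^{-\gamma T/5}\Big)\ge0.9. \tag{19}$$

**Part 4. The wide components are distinct and barely visible.** Now take $J=[m]$, so that $Y_J=1$.

First let $F_1$ be the event that two of the $\theta_j$ coincide. For a block $S\subset[m]$ with largest element $k$, Lemma 5 and the reverse Fatou lemma give
$$\limsup_n\int\prod_{j\in S}\zeta_{t_j}\,dH\le C\int v^{-|S|}e^{-t_k/v}\,dH\le Ct_k^{-a-|S|}.$$
Since $t_k\ge Tt_j^{a+1}$ for $j<k$, this is at most $CT^{1-|S|}\prod_{j\in S}t_j^{-a-1}$. Summing over the partitions of $[m]$ that contain a tie, and using (18),
$$\limsup_n\mathbb E_{\mathbb P}U_{[m]}(F_1)\le C\Lambda/T. \tag{20}$$

Next let $F_2$ be the event that the $\theta_j$ are distinct and $V>\eta^2/4$, where
$$V=\sum_{i=1}^n\min\{1,\,g(X_i)/f_0(X_i)\}^{1+\eta}.$$
Apply (18) to $n-1$ factors of $L$, and use $(f_0+g)\min(1,g/f_0)\le2g$ and $g\le m\max_jg_j$. This gives
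$$\mathbb E_{\mathbb P}[LV]\le Ce^{-\sum u_j/3}\sum_j\Psi_n(u_j,\theta_j),\qquad\Psi_n(u_j,\theta_j)=n\int_Ig_j\min\{1,g_j/f_0\}^\eta.$$
Since $\mathbf 1_{F_2}\le\min\{1,4V/\eta^2\}$, it follows that
$$\mathbb E_{\mathbb P}[L\mathbf 1_{F_2}]\le Ce^{-\sum u_j/3}\sum_j\min\{1,\Psi_n(u_j,\theta_j)\}.$$

Let $v_{\max}$ be the largest variance in $\theta'$ and put $\rho=\min(\eta,v_0/v_{\max})$, or $\rho=\eta$ if $d=1$. Then $A_\rho(\theta')<\infty$ and $\min(1,z)^\eta\le z^\rho$. By the third part of Lemma 5,
$$\limsup_n\min\{1,\Psi_n(u,\theta)\}\le\omega(u,v,\theta'),$$
for a function $\omega\le1$ that tends to zero as $v\to\infty$ with $u,\theta'$ fixed.

Use the reverse Fatou lemma again. In the $j$th term substitute $1/v=z/t_j$, and bound the gamma density of $1/v$ by $Cv^{1-a}$. We obtain
$$\limsup_n\mathbb E_{\mathbb P}U_{[m]}(F_2)\le C\Lambda\sum_j\iiint z^ae^{-z-u/3}\,\|f_{\theta'}\|_\infty\,\omega(u,t_j/z,\theta')\,dz\,du\,dH(\theta'). \tag{21}$$
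By dominated convergence, the right side is $o(\Lambda)$ as $T\to\infty$.

**Part 5. Isolation.** Since $\Lambda$ is a fixed negative power of $T$, the bounds in (19), (20) and (21) are all $o(\Lambda)$. We can therefore fix $T$ so that, for large regular $n$, with $\mathbb P$-probability at least $0.8$,
$$\sum_{J\ne[m]}\nu(E_J)+\nu\big(E_{[m]}\cap(F_1\cup F_2)\big)\le\eta c_1\Lambda .$$
By (11) and (12), the posterior probability of $\mathcal N^c$ tends to zero under $\mathbb P$. Combine these facts with (14). With $\mathbb P$-probability at least $1/2$, the event
$$\mathcal G=\{G\in\mathcal N,\ \theta_1,\dots,\theta_m\text{ are distinct},\ V\le\eta^2/4\}$$
has posterior probability at least $1-2\eta$.

Condition on $G,\theta_1,\dots,\theta_m$ in $\mathcal G$. Almost surely $W_j=G(\{\theta_j\})$, because $H$ has no atoms. No other planted sample shares a block with $x_j$. The sample $X_i$ does so with probability
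$$\frac{g_j(X_i)}{f_G(X_i)}\le2\min\{1,\,g(X_i)/f_0(X_i)\}.$$
By Hölder's inequality, for every nonempty $D$ the conditional mean of $N_j(D)$ is at most
$$2|D|^{\eta/(1+\eta)}V^{1/(1+\eta)}\le\eta|D|^\eta.$$
By Jensen's inequality, the conditional mean of $\log(1+N_j(D))$ is at most $\eta(1+\log|D|)\le3\eta\log(1+|D|)$. The complement of $\mathcal G$ adds at most $2\eta\log(1+|D|)$. So every $x_j$ is $5\eta$-isolated.

Having $m$ such samples is a symmetric event. By (12), its $P_0$-probability at sample size $n+m$ is at least $c\,e^{-(t_1+\dots+t_m)}$, which does not depend on $n$. This proves the second claim, and Lemma 3 gives the last statement. ∎

## 4 Consequences for the Number of Clusters

In this section, we state the inconsistency, bound the number of clusters from above, and show that the posterior still determines $K$.

### 4.1 Inconsistency for Every True Mixture

**Corollary 7 (Inconsistency).** *In the diagonal model, for either loss, every $\lambda\in(0,1)$, every finite true mixture and every $m$,*
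$$\limsup_{n\to\infty}P_0(|\hat{\mathcal C}|\ge m)>0 .$$
*In particular, $|\hat{\mathcal C}|$ does not converge in probability to $K$ or to any other constant.*

*Proof.* Apply Theorem 6 with $\eta<\lambda/2$. ∎

This includes standard normal data and arbitrarily well separated mixtures. Lemma 3 uses only the detachment of one sample, so the corollary also holds for any partition that cannot be improved by such a move.

### 4.2 How Many Clusters Can There Be?

**Theorem 8 (Upper bound).** *In both models, the $\mathrm{VI}_\lambda$ estimate satisfies $|\hat{\mathcal C}|\le C(\log n)^{1+1/(1-\lambda)}$ with probability tending to one.*

*Proof.* Let $U$ be a union of clusters of $\hat{\mathcal C}$, and write $\mathrm{Ent}_U$ for entropies within $U$. Merging these clusters changes $n\mathrm{VI}_\lambda$ by
$$|U|\big(\lambda\,\mathrm{Ent}_U(\hat{\mathcal C})-\mathrm{Ent}_U(\hat{\mathcal C}\mid\mathcal Z)\big)\le|U|\big(\log|\mathcal Z|-(1-\lambda)\mathrm{Ent}_U(\hat{\mathcal C})\big).$$
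Optimality gives $\mathrm{Ent}_U(\hat{\mathcal C})\le\log A$, where $\log A=\mathbb E[\log|\mathcal Z|\mid X_{1:n}]/(1-\lambda)$. So the largest cluster in $U$ contains at least $|U|/A$ samples. Removing the largest remaining cluster repeatedly shows that $|\hat{\mathcal C}|\le1+A\log n$.

Under the prior, $|\mathcal Z|$ is a sum of independent Bernoulli variables with total mean at most $1+\alpha\log n$. By Chernoff's bound, $\Pi(|\mathcal Z|>C\log n)\le n^{-C_0-5}$ for large $C$. Inequality (6) with $\mathcal R=\emptyset$ applies equally to events concerning $\mathcal Z$, so this event is negligible. Since $|\mathcal Z|\le n$, we get $A\le C(\log n)^{1/(1-\lambda)}$ with probability tending to one. ∎

For the usual variation of information, the bound is $C\log^3n$.

### 4.3 A Consistent Count

Theorem 2 makes post-processing in the style of Guha et al. (2021) valid with unknown covariances, in both models. Draw $G$ from the posterior, keep the atoms of weight at least $1/\log n$, and link two of them when they are within distance $1/\log n$.

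On the event of Theorem 2, for large $n$, every kept atom lies in one of the balls $B(\theta_k^*,n^{-\gamma})$, because the mass outside these balls is at most $n^{-\gamma}$. Each ball contains an atom of weight at least $\pi_k/(2Q)$. The number of connected groups therefore equals $K$ with probability tending to one.

## 5 Conclusions

We have examined whether a Bayes estimate of the partition corrects the inconsistency of Dirichlet process mixtures when the variances are unknown. There are three findings.

- The posterior learns the true components at a polynomial rate, for diagonal and full covariances.
- In one dimension, and with diagonal covariances in any dimension, the estimated number of clusters is inconsistent for every true mixture. This holds for every weighting of the variation of information and of Binder's loss, because extreme samples become singletons.
- Under the variation of information, the number of clusters is at most polylogarithmic in the sample size.

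Three questions are not settled here. 1) Theorem 6 holds on a set of sample sizes of logarithmic density arbitrarily close to one. This is enough to refute consistency, but we have not proved it for every large $n$, and our constant $c_*$ is very small. 2) We do not know whether $|\hat{\mathcal C}|$ is bounded in probability under the variation of information. 3) The proof of Theorem 6 uses a fixed $\alpha$ and a fixed coordinate direction, so it does not cover a prior on $\alpha$, or full covariances with $d\ge2$.
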